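# When Is Distribution Regression Distribution-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression the covariate is a probability distribution $P$ on $[0,1]^k$, seen only through a bag of $n$ draws, and $f(P)=\mathbb E[Y\mid P]$ is learned from $m$ labeled bags. We ask when the kernel-kernel estimator of Póczos, Rinaldo, Singh and Wasserman is distribution-free in the classical sense, that is, consistent for every bounded measurable $f$. The answer is that the bags must be small. The property fails when the true densities are available, and it fails for bags of polynomial size, but the sampling noise of slowly growing bags restores it. For the version that uses a moving window and histograms with $N\sim n^{k/(k+2)}$ cells, we find the exact thresholds. The critical bandwidth is $\min\{N^{1/4}n^{-1/2},N^{-1/2}\}$, and the largest admissible bag size is asymptotic to $(\max\{k,4\}\log m/\log\log m)^{(k+2)/k}$.

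## 1 Introduction

For a covariate in $\mathbb R^d$, kernel regression is consistent without any continuity of the regression function or regularity of the design. This is the sense of "distribution-free" in Devroye and Wagner (1980). Póczos, Rinaldo, Singh and Wasserman (2013) carried kernel regression over to covariates that are distributions observed through samples. They use the same term in a different sense: their rates allow any bounded noise, but require a Hölder regression functional and a doubling design. Here we ask whether their estimator also has the classical property.

The setting is the following. The pairs $(P_1,Y_1),\dots,(P_m,Y_m),(P,Y)$ are i.i.d., and $P$ has a density $p$ on $[0,1]^k$. Given these pairs, we draw independent bags $\mathcal X_1,\dots,\mathcal X_m,\mathcal X$, each of $n$ i.i.d. points from the corresponding distribution. A prediction $\hat f$ is computed from $(\mathcal X_i,Y_i)_{i\le m}$ and $\mathcal X$. Its risk is
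$$R(m,n)=\mathbb E|\hat f-f(P)|,\qquad f(P)=\mathbb E[Y\mid P].$$
We call the estimator *distribution-free* if $R(m,n)\to0$ for every law of $(P,Y)$ with bounded response and uniformly positive Lipschitz densities. Nothing is assumed about $f$ or about small ball probabilities.

*Our main result* is that this property puts an upper limit on the bag size. For the histogram version of the estimator we determine that limit, including its leading constant.

The reason for the limit is as follows. Averaging over a window gives the Bayes rule for a bag that has been blurred by that window. If the sampling noise hides the blur, the estimator inherits the consistency of the Bayes rule. Otherwise it can mistake real differences between distributions for blur. The transition occurs at the radius of a *testing* problem, which is polynomially smaller than the error of density estimation.

**Outline.** Section 2 reviews earlier work, and Section 3 defines the estimators. The two theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 derives the largest bag size, and Section 8 concludes. The lemmas are proved in the supplementary material.

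## 2 Related work

Distribution-free consistency in finite dimensions goes back to Stone (1977) and Devroye and Wagner (1980). In infinite dimensions the Lebesgue differentiation theorem can fail (Preiss, 1979), and so can the nearest neighbor and moving window rules (Cérou and Guyader, 2006; Abraham, Biau and Cadre, 2006). Ponnoprat (2020) gives a counterexample in Wasserstein space; see Györfi et al. (2026) for recent results in metric spaces. Other rules are consistent in every separable metric space (Hanneke et al., 2021). All these works observe the covariate exactly. Our Lemma 5 adapts the star-shaped counterexamples of this literature. Such examples handle bandwidths at or above the noise level, whereas the threshold lies far below it.

Later theory for distribution regression concentrates on kernel machines, and asks how large the bags must be for the sampling noise to be harmless (Szabó et al., 2016; Bachoc et al., 2023; Fiedler, 2026). We know of no earlier threshold for universal consistency of local averaging on sampled distributions.

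The identity between kernel averaging and Bayes inference from blurred data comes from approximate Bayesian computation (Wilkinson, 2013; Fearnhead and Prangle, 2012). The latter paper also notes that the blur causes a variance to be underestimated, and our counterexample is a high-dimensional form of that effect. Asymptotic results in this area concern fixed-dimensional summaries (Li and Fearnhead, 2018; Frazier et al., 2018) or nonparametric posterior contraction (Nguyen, 2026). Contraction controls continuous functionals, but not all measurable ones.

The radius $N^{1/4}n^{-1/2}$ and the use of random signs are familiar from goodness-of-fit testing (Ingster, 1987; Paninski, 2008). Han and Niles-Weed (2024) compare permutation mixtures with product measures through upper bounds on permanents. We need a lower bound, and obtain it by matrix scaling as in Linial, Samorodnitsky and Wigderson (2000).

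## 3 The Kernel-Kernel and Box-Box Estimators

Given density estimates $\hat p_i$ and $\hat p$ from the bags, let
$$\hat f=\frac{\sum_iY_iK_i}{\sum_iK_i},\qquad K_i=K\Big(\frac{\|\hat p_i-\hat p\|_1}{h}\Big),$$
with $\hat f=0$ if all the weights vanish. Bag $i$ is a *neighbor* if $K_i>0$. We consider three versions.

- The *kernel-kernel estimator* of Póczos et al. uses $\hat p(x)=(nb^k)^{-1}\sum_{X\in\mathcal X}B((x-X)/b)$.
- The *oracle estimator* uses the true densities.
- The *box-box estimator* replaces both kernels by boxes. It uses $K=I_{[0,1]}$ and the histogram on $N=b^{-k}$ cubic cells of side $b=1/\lceil n^{1/(k+2)}\rceil$. Up to rounding, this is the value of $b$ chosen by Póczos et al.

**Assumptions**

- *(B1) Bounded response.* $|Y|\le1$.
- *(B2) Positive Lipschitz densities.* For some $\Lambda<\infty$, which may depend on the law, $p$ is almost surely $\Lambda$-Lipschitz and satisfies $1/\Lambda\le p\le\Lambda$.
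- *(B3) Kernels.* $B$ is bounded, has compact support and integrates to one. In the first two versions $K$ is continuous and $\underline K I_{[0,r_0]}\le K\le I_{[0,r_1]}$, for positive constants $\underline K,r_0,r_1$.
- *(B4) Tuning.* The deterministic sequences $n,b,h$ satisfy $b\to0$, $nb^k\to\infty$ and $h\to0$ as $m\to\infty$.

Thus "distribution-free" means consistent under every law satisfying (B1) and (B2). The condition $h\to0$ costs nothing, since otherwise two nearby densities with different labels are not separated.

## 4 Conditions for Consistency

Write $\sigma=(nb^k)^{-1/2}$ for the order of the stochastic error of $\hat p$.

**Theorem 1.**

*(a) If the kernel-kernel estimator is distribution-free, then*
$$h=o(\sigma),\qquad b^{-k}=o(\log m),\qquad \log n=o(\log m).$$

*(b) The oracle estimator is not distribution-free for any $h$.*

*(c) Let $b=n^{-1/(k+2)}$. There are a function $h(\cdot)$ and a sequence $\bar n_m\to\infty$ such that the kernel-kernel estimator with $h=h(n)$ is distribution-free whenever $n\to\infty$ and $n\le\bar n_m$.*

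For $b=n^{-1/(k+2)}$ we have $\sigma=b$. Assumption (A5) of Póczos et al. implies $\log m\le b^{-k}$ for large $m$, and their (A6) requires $h\ge cb$. By part (a), either one excludes the classical property. Their theorem, which concerns Hölder $f$, is not affected.

The next result locates the transition. Define
$$h_*=\min\Big\{\frac{N^{1/4}}{\sqrt n},\frac1{\sqrt N}\Big\},\qquad \Gamma=\frac{\log m}{N}-\log\frac{b}{b^2+h}.$$

**Theorem 2.** *Consider the box-box estimator.*

*(a) If $h=O(h_*)$ and $\Gamma\to\infty$, then it is distribution-free.*

*(b) If it is distribution-free, then $h=O(h_*)$ and $\Gamma$ is bounded below.*

*Moreover, if $h\ne O(h_*)$, then for every $\epsilon>0$ there is a law satisfying (B2), with $Y\in\{0,1\}$, for which $\limsup R(m,n)\ge1-\epsilon$.*

The condition on $\Gamma$ says that neighbors exist. The condition on $h$ is of another kind: no number of training bags compensates for violating it.

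Below, $c$ and $C$ denote positive constants that may change between occurrences.

## 5 Proof of Theorem 1

For the positive part we compare $\hat f$ with a conditional expectation. For the negative parts we construct a bad law for each $m$, and then obtain a single bad law by a category argument.

### 5.1 Technical Results

The first lemma is a form of the consistency theorem of Doob (1949).

**Lemma 3.** *Let $W=W_m$ be random elements. If some $L_1$-valued function of $W$ converges to $p$ in probability, then $\mathbb E\big|\mathbb E[f(P)\mid W]-f(P)\big|\to0$.*

Fix a positive Lipschitz density $p_0$, and let $\|g\|_{\rm Lip}=\|g\|_\infty+{\rm Lip}(g)$. Let $\mathcal C$ be the set of densities with $\|p-p_0\|_{\rm Lip}\le\frac12\min p_0$. It is compact in the uniform norm. A law on $\mathcal C\times\{0,1\}$ is *simple* if its support is $\Pi\times\{0,1\}$, where $\Pi$ is finite and its members satisfy the defining inequality strictly.

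**Lemma 4.** *Consider the kernel-kernel or the box-box estimator. Suppose that for every simple law $\mathcal L$ and every $\epsilon>0$ there are laws $\mathcal L_m$ on $\mathcal C\times\{0,1\}$ such that, along a subsequence,*
$$\mathcal L_m\to\mathcal L\ \text{weakly},\qquad\limsup\mathbb E_{\mathcal L_m}[Y\hat f]\le\epsilon.$$
*Then $\limsup R(m,n)\ge(\mathbb EY)^2$ for a residual set of laws on $\mathcal C\times\{0,1\}$. In particular, $\limsup R(m,n)$ can be arbitrarily close to one.*

**Lemma 5.** *For either estimator, if $h\ne o(\sigma)$, then the hypothesis of Lemma 4 holds for some $p_0$.*

We let $\psi_1,\dots,\psi_J$ denote smooth functions with disjoint supports inside the cube, such that $\int\psi_j=0$ and $\|\psi_j\|_1=1$.

### 5.2 Necessary Conditions

Lemmas 4 and 5 give $h=o(\sigma)$. Part (b) follows from the same construction, as explained after the proof of Lemma 5.

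When $Y\equiv1$, consistency requires that a neighbor exist with probability tending to one. Hence every design satisfying (B2) must have, for large $m$,
$$m\,\mathbb P(\|\hat p_1-\hat p\|_1\le r_1h)\ge1/2.\tag{1}$$

First take $p\equiv1$. Let $B$ be supported in $[-a,a]^k$. Choose $N'\asymp b^{-k}$ disjoint cubes of side $6ab$ in $[0,1]^k$, with centers $x_j$. Let $T_j$ be the integral of $n\hat p_1$ over the concentric cube of side $4ab$. Then
$$T_j=\sum_{X\in\mathcal X_1}\phi\big((X-x_j)/b\big)$$
for a fixed bounded nonzero function $\phi$ supported in $[-3a,3a]^k$.

If the bag size is replaced by a Poisson variable with mean $n$, the $T_j$ are i.i.d. and asymptotically normal, with standard deviation of order $1/\sigma$. Given $\hat p$, the event in (1) forces at least half of them to lie within $2r_1nh/N'=o(1/\sigma)$ of prescribed values. Each does so with probability at most some $q\to0$. The Poisson size equals $n$ with probability at least $1/(3\sqrt n)$, so the probability in (1) is at most $3\sqrt n\,2^{N'}q^{N'/2}$. It follows that
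$$b^{-k}=o(\log(mn)).\tag{2}$$

Now suppose that $m\le n^A$ along a subsequence, for a constant $A$. By (2), both $\sigma$ and $h$ are $o(n^{-1/3})$ there. Take $p=1+\sum_{j\le J}\theta_j\psi_j$, with $J>3A$ and $\theta$ uniform on a small cube.

By McDiarmid's inequality, $\hat p$ is within $n^{-1/3}$ of its conditional mean, except with probability $e^{-cn^{1/3}}$. For small $b$, the conditional means under $\theta$ and $\theta'$ are at distance at least $|\theta-\theta'|_1/2$. The probability in (1) is therefore $O(n^{-J/3})=o(1/m)$, a contradiction. Thus $\log n=o(\log m)$, and (2) completes part (a).

### 5.3 Small Bags

The map $x\mapsto\hat p_x$ from $[0,1]^{kn}$ to $L_1$ is continuous. It determines the $n$ points up to order, because the Fourier transform of $B$ is nonzero near the origin and that of the empirical measure is analytic. By compactness there is $h(n)\le1/n$ such that the points of any neighbor can be matched to those of $\mathcal X$ within distance $n^{-2n}$.

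Put
$$\mu(x)=\mathbb E\prod_jp(x_j),\qquad \nu(x)=\mathbb E\Big[Y\prod_jp(x_j)\Big],\qquad F=\nu/\mu,$$
so that $F(x)=\mathbb E[Y\mid\mathcal X=x]$. Under such a matching, $\mu$ and $\nu$ change by at most $n\Lambda^nn^{-2n}$. Also, $\mathbb P(\mu(\mathcal X)<1/n)\le1/n$. Hence, with probability tending to one, $F(\mathcal X_i)=F(\mathcal X)+o(1)$ uniformly over the neighbors. Lemma 3 gives $F(\mathcal X)-f(P)\to0$ in probability.

Given the bags, the variance of $\hat f$ is at most $1/\sum_iK_i$. Partition $[0,1]^{kn}$ into finitely many sets, say $C_n$, on each of which $\hat p_x$ varies by at most $r_0h(n)$. With probability at least $1-C_n/\sqrt m$, the set containing $\mathcal X$ has probability at least $m^{-1/2}$. Choose $\bar n_m\to\infty$ so that $\max_{n\le\bar n_m}C_n=o(\sqrt m)$. Then $\sum_iK_i\to\infty$ in probability, which proves (c). $\square$

## 6 Proof of Theorem 2

Let $Z$ and $Z_i$ be the vectors of cell counts. Bag $i$ is a neighbor exactly when $Z_i-Z$ belongs to
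$$\mathcal B=\Big\{u\in\mathbb Z^N:\ \sum_ju_j=0,\ |u|_1\le nh\Big\}.$$
Let $U$ be independent of the data, with the uniform law $\pi$ on $\mathcal B$, and let $W=Z+U$. Since $\mathcal B$ is symmetric,
$$\mathbb P(Z_1\in z+\mathcal B)=|\mathcal B|\,\mathbb P(W=z),\qquad F(z):=\mathbb E[Y_1\mid Z_1\in z+\mathcal B]=\mathbb E[f(P)\mid W=z].\tag{3}$$
By Lemma 3, $F(W)$ is always consistent. The estimator, however, approximates $F(Z)$. We must decide when $W$ can be replaced by $Z$.

Throughout this section,
$$\lambda=n/N\sim b^{-2},\qquad s=\lambda h,\qquad v=s+s^2,\qquad \ell=Nv^2/\lambda^2 .$$
The variance of $U_j$ is of order at most $v$, and $\ell$ measures how visible this extra variance is. Since $\ell=N(h+\lambda h^2)^2$, we have $\ell=O(1)$ if and only if $h=O(h_*)$. Note also that $N\sim\lambda^{k/2}$.

### 6.1 Technical Results

#### 6.1.1 The Window

**Lemma 6.**

*(a) $\log|\mathcal B|=N\log(1+s)+O(N)$.*

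*(b) $\mathbb E|U_1|^q\le C_q(s+s^q)$ for every integer $q\ge1$.*

*(c) $\mathbb P(|U|_1\le Ns/16)\le4\cdot2^{-\min\{N,Ns/16\}}$.*

By (b) and Markov's inequality, for a suitable $C$ the permutation-invariant set
$$\mathcal G_0=\{u\in\mathcal B:\ |u|_2^2\le CNv,\ |u|_\infty\le(1+s)\lambda^{1/40}\}$$
has $\pi(\mathcal G_0)\ge3/4$ for large $m$. Part (a) gives
$$m|\mathcal B|\lambda^{-N/2}=e^{N(\Gamma+O(1))}.\tag{4}$$

#### 6.1.2 Perturbed Densities

Fix $p$ as in (B2), and let $\lambda_j\in[\lambda/\Lambda,\Lambda\lambda]$ be its expected cell counts. All the estimates below are uniform in $p$ for fixed $\Lambda$.

Let $\phi_j$ be a bump supported in cell $j$, with $\int\phi_j=1/N$, $\|\phi_j\|_\infty\le C$ and ${\rm Lip}(\phi_j)\le C/b$. For $\delta\in\mathbb R^N$ satisfying
$$|\delta|_\infty\le\sqrt\lambda,\qquad\Big|\sum_j\delta_j\Big|\le\sqrt n,\tag{5}$$
let $p_\delta$ be the density proportional to $p+\lambda^{-1}\sum_j\delta_j\phi_j$. Let $M_\delta$ be the law of its counts. Then
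$$\|p_\delta-p\|_{\rm Lip}\le C\big(|\delta|_\infty/\sqrt\lambda+n^{-1/2}\big).\tag{6}$$

Write ${\rm Po}(\mu;\cdot)$ for the Poisson mass function. The two *halves* are the index sets $\{j\le N/2\}$ and $\{j>N/2\}$.

**Lemma 7.** *If $\sum_jz_j=n$, then $M_\delta(z)\asymp\sqrt n\prod_j{\rm Po}(\lambda_j+\delta_j;z_j)$. The marginal of $M_\delta$ on either half is at most $C$ times the corresponding product of Poisson laws.*

**Lemma 8.** *Let $(a_{ji})$ be an $N\times N$ matrix with entries in $[3/4,5/4]$, row means $1$ and column means $1+c_i$. Then its permanent satisfies ${\rm per}(a)/N!\ge\exp(-2\sum_ic_i^2)$.*

For $u\in\mathcal B$, let $v_u=|u|_2^2/N$ and $\ell_u=Nv_u^2/\lambda^2$. Let $M^u$ be the law of a draw from $M_0$ plus an independent uniform permutation of $u$. Thus $M_0*\pi=\sum_u\pi(u)M^u$.

Let $Q_w$ be the mixture of $M_\delta$ over $\delta=\sqrt w\,\varepsilon$, where $\varepsilon$ is uniform on the sign vectors with $|\sum_j\varepsilon_j|\le\sqrt{2N}$. In particular, $Q_0=M_0$.

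**Lemma 9.** *Let $|u|_\infty\le\lambda^{9/20}$ and $w\in\{0,v_u\}$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for large $m$ and all sets $G$,*
$$Q_w(G)\le\epsilon+e^{C_\epsilon(1+\Delta)}M^u(G).$$
*Here $\Delta=O(\ell_u)$ if $w=0$, and $\Delta=o(\ell_u)$ if $w=v_u$, uniformly in $u$.*

The last two lemmas apply above the threshold. The first says that a small random perturbation of $p$ can imitate the blur. The second says that further blurring of the perturbed bags can be detected. Set $\gamma=2^{-15}$.

**Lemma 10.** *Suppose that $h=o(b)$ and $\ell\to\infty$. There are a number $V=O(Nv)$ and an exchangeable random vector $\delta$ with the following properties.*

*(a) Surely, $\delta$ satisfies (5), $|\delta|_\infty=o(\sqrt\lambda)$ and $\big||\delta|_2^2-V\big|\le\gamma Nv$.*

*(b) The mixture $Q=\mathbb EM_\delta$ satisfies $Q(G_m)\to0$ whenever $(M_0*\pi)(G_m)=O(e^{-c\ell})$ for some $c>0$.*

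**Lemma 11.** *In the setting of Lemma 10, let $T(z)=\sum_j(z_j-\lambda_j)^2$ and*
$$E=\Big\{z:\ \max_j|z_j-\lambda_j|\le\lambda/4,\ \ T(z)\le n+V+2\gamma Nv\Big\}.$$
*Then $Q(E)\to1$ and $(Q*\pi)(E)\le Ce^{-c\ell}$.*

### 6.2 Sufficiency

Suppose that $\ell=O(1)$. Then $s^2=O(\lambda/\sqrt N)=O(\lambda^{3/4})$. Hence Lemma 9 with $w=0$ applies to every $u\in\mathcal G_0$, with $\Delta=O(1)$. Averaging over $\mathcal G_0$ gives
$$M_0(G)\le\epsilon+C'_\epsilon\,(M_0*\pi)(G)$$
for all $G$, uniformly in $p$. Integrating over $p$, we see that the law of $(P,Z)$ is contiguous to that of $(P,W)$.

The signed histogram of $W$ is within $h$ of $\hat p$. Lemma 3 therefore gives $F(W)-f(P)\to0$ in probability. By contiguity, $F(Z)-f(P)\to0$ as well.

Given $Z$ and the number of neighbors, the responses of the neighbors are i.i.d. with mean $F(Z)$. It remains to show that their number tends to infinity.

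Number the cells so that consecutive ones are adjacent. Then $|\lambda_{j+1}-\lambda_j|=O(\sqrt\lambda)$. By McDiarmid's inequality, $\sum_j|Z_j-\lambda_j|\le2N\sqrt\lambda$ with probability tending to one. On that event $Z$ belongs to
$$\mathcal T=\Big\{z\in\mathbb Z^N:\ \sum_jz_j=n,\ \sum_{j<N}|z_{j+1}-z_j|\le CN\sqrt\lambda\Big\}.$$
A member of $\mathcal T$ is determined by its increments, so $|\mathcal T|\le(C\sqrt\lambda)^N$.

Let $G$ be the set of $z\in\mathcal T$ with $m\,\mathbb P(Z_1\in z+\mathcal B)\le e^N$. By (3) and (4),
$$\mathbb P(W\in G)\le\frac{e^N|\mathcal T|}{m|\mathcal B|}\le e^{-N(\Gamma-C)}\to0.$$
Contiguity gives $\mathbb P(Z\in G)\to0$. Thus the number of neighbors is conditionally binomial, with a mean that tends to infinity in probability. This proves (a).

### 6.3 Necessity

Take $p\equiv1$ and $Y\equiv1$. Lemma 7 gives $\max_zM_0(z)\le(C/\sqrt\lambda)^N$. By (4), a neighbor exists with probability at most $e^{N(\Gamma+C)}$. Hence $\Gamma$ must be bounded below.

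Now suppose that $h\ne O(h_*)$. It suffices to verify the hypothesis of Lemma 4. If $h\ne o(b)$, this is Lemma 5, because $\sigma\sim b$. Otherwise we take $p_0\equiv1$ and pass to a subsequence on which $\ell\to\infty$.

Let $\mathcal L$ be simple, with support $\Pi\times\{0,1\}$. Apply Lemmas 10 and 11 to each $p\in\Pi$, and write $M_p,Q_p,E_p$ for the resulting $M_0,Q,E$. Form $\mathcal L_m$ by keeping each atom $(p,0)$ and replacing each atom $(p,1)$ by the law of $(p_\delta,1)$. By (6), $\mathcal L_m$ is supported on $\mathcal C\times\{0,1\}$ for large $m$, and it converges to $\mathcal L$.

Put $\bar Q=\sum_{p'}\mathcal L(p',1)Q_{p'}$. We claim that
$$(\bar Q*\pi)(E_p)\le Ce^{-c\ell}.\tag{7}$$
The term $p'=p$ is covered by Lemma 11. For $p'\ne p$, the event $Z+U\in E_p$ forces $\sum_j|Z_j-\lambda_j|\le C\sqrt{Nn}+nh=o(n)$. Under $p'_\delta$, the mean of this sum is at least $n(\|p-p'\|_1-o(1))$. By McDiarmid's inequality the event has probability at most $e^{-cn}$. Since $\ell=o(N)$, this proves (7).

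Under $\mathcal L_m$, identity (3) implies
$$\mathcal L(p,0)\,F(z)\,(M_p*\pi)(z)\le(\bar Q*\pi)(z).$$
Sum this over $G=E_p\cap\{F>e^{-c\ell/2}\}$, with $c$ as in (7). We get $(M_p*\pi)(G)\le Ce^{-c\ell/2}$, so $Q_p(G)\to0$ by Lemma 10.

Since $Q_p(E_p)\to1$, it follows that $F(Z)\to0$ in probability given $Y=1$. Therefore $\mathbb E_{\mathcal L_m}[Y\hat f]\le\mathbb E_{\mathcal L_m}[YF(Z)]\to0$, and Lemma 4 completes the proof. $\square$

## 7 Bag Size

The two conditions of Theorem 2 compete. The window must be no wider than $O(h_*)$, but $\Gamma$ decreases as the window shrinks. There are two cases.

If $k\le4$, then $h_*\asymp b^{1+k/4}\ge b^2$. The bandwidth is limited by the testing radius, and
$$\log\frac b{b^2+h_*}=\frac14\log N+O(1).$$
If $k>4$, then $h_*\asymp b^{k/2}=o(b^2)$. A neighbor must now reproduce most of the counts exactly, and
$$\log\frac b{b^2+h_*}=\frac1k\log N+O(1).$$

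**Corollary 12.** *Let*
$$n_*(m)=\Big(\frac{\max\{k,4\}\,\log m}{\log\log m}\Big)^{(k+2)/k}.$$
*If $n\to\infty$ and $\limsup n/n_*<1$, then the box-box estimator with $h=h_*$ is distribution-free. If $\limsup n/n_*>1$, then it is not distribution-free for any $h$.*

**Proof.** Let $\kappa=\max\{k,4\}$ and $g(N)=N^{-1}\log m-\kappa^{-1}\log N$. We have $\Gamma=g(N)+O(1)$ for $h=h_*$, and $\Gamma\le g(N)+O(1)$ for every $h=O(h_*)$. The function $g$ is decreasing. For fixed $\theta>0$,
$$g\Big(\frac{\theta\kappa\log m}{\log\log m}\Big)=\frac{1/\theta-1+o(1)}{\kappa}\,\log\log m.$$
This tends to $+\infty$ if $\theta<1$ and to $-\infty$ if $\theta>1$. Apply Theorem 2 with $N\sim n^{k/(k+2)}$. $\square$

**Remark.** Larger bags do not make the learning problem harder, since observations can be discarded. The corollary says that this estimator has to discard them in order to remain distribution-free.

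## 8 Discussion and Conclusion

For Hölder functionals, the sampling of the bags enters the risk bound as an error term. For arbitrary functionals it is what makes kernel averaging consistent. The oracle estimator is never distribution-free, while the box-box estimator is so when it has enough neighbors and the noise hides its window.

The exact thresholds are proved for the box-box estimator only. For general kernels, Theorem 1 shows that both behaviors occur but does not locate the transition. The sufficiency part of Theorem 2 also uses the lower bound on the densities, which Póczos et al. do not assume. Vanishing densities, data-dependent bandwidths and nearest neighbor weights remain open.

## Supplementary material

### Proof of Lemma 3

Let $\tilde p(W)\to p$ in probability. Choose a bounded Lipschitz function $g$ on $L_1$ with $\mathbb E|f(P)-g(p)|\le\epsilon$. Conditional expectation is a contraction, so the quantity in the lemma is at most $2\epsilon+2\mathbb E|g(p)-g(\tilde p(W))|$. This tends to $2\epsilon$. $\square$

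### Proof of Lemma 4

The laws on $\mathcal C\times\{0,1\}$ form a compact metrizable space, in which the simple laws are dense. The law of a bag depends continuously on $p$ in total variation. Hence $\mathcal L\mapsto\mathbb E_{\mathcal L}[Y\hat f_m]$ is continuous for each $m$, and the sets
$$O_j=\bigcup_{m\ge j}\{\mathcal L:\ \mathbb E_{\mathcal L}[Y\hat f_m]<1/j\}$$
are open. They are dense by hypothesis.

By Baire's theorem their intersection is a dense residual set, and on it $\liminf\mathbb E[Y\hat f]=0$. Finally,
$$R(m,n)\ge\mathbb E[Y(f(P)-\hat f)],\qquad \mathbb E[Yf(P)]=\mathbb E[f(P)^2]\ge(\mathbb EY)^2.\qquad\square$$

### Proof of Lemma 5

Work along a subsequence on which $h\ge c\sigma$. Let $\rho=\sup\{x:K(x)>0\}$. Choose $x_0>3\rho/4$ and $0<\beta<\rho/4$ such that $K\ge\kappa_0>0$ on $[x_0-\beta,x_0+\beta]$.

Let $S_bp$ be the mean of $\hat p$ under $p$. The map $S_b$ is linear, and $\|S_bg-g\|_1\to0$ for every fixed integrable $g$ on the cube. We have ${\rm Var}\,\hat p(x)\le C\sigma^2\sup_{|y-x|\le Cb}p(y)$. Hence, uniformly on $\mathcal C$,
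$$\mathbb E\|\hat p-S_bp\|_1\le C\sigma\Big(\int\sqrt{p_0}+o(1)\Big),$$
where $C$ does not depend on $p_0$. By bounded differences, the variance of this norm is $O(1/n)=o(\sigma^2)$. Choose $p_0$ with $\int\sqrt{p_0}$ so small that $\|\hat p-S_bp\|_1\le\beta h/3$ with probability $1-o(1)$.

Given a simple law $\mathcal L$, split each atom $(p,1)$ equally among the $J$ atoms $(p+x_0h\psi_j,1)$. The resulting laws converge to $\mathcal L$. Suppose that the new bag comes from $p+x_0h\psi_j$. With probability $1-o(1)$, its distance to a given training bag is

- between $(x_0-\beta)h$ and $(x_0+\beta)h$, if that bag comes from $p$;
- at least $(2x_0-\beta)h>\rho h$, if it comes from $p+x_0h\psi_i$ with $i\ne j$;
- bounded away from zero, if it is associated with another member of $\Pi$.

Therefore
$$\frac1m\sum_iK_i\ge\kappa_0\mathcal L(p,0)-o_P(1),\qquad\frac1m\sum_iY_iK_i\le\frac1J+o_P(1).$$
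Taking $J$ large proves the lemma. $\square$

For the oracle estimator the same computation holds with no noise. To apply the category argument, change the default value of $\hat f$ from $0$ to $1$. This does not affect the computation, and it can only increase $Y\hat f$. It also makes $Y\hat f$ upper semicontinuous in the densities, so the sets $O_j$ remain open. This proves Theorem 1(b).

### Proof of Lemma 6

Let $d=N-1$, and let $\mathcal N(r)$ count the integer vectors with sum zero and $|u|_1\le2r$. Such a vector is determined by its first $d$ coordinates. Restricting these to be nonnegative gives a lower bound, and choosing their absolute values and signs gives an upper bound:
$$\binom{d+r}d\le\mathcal N(r)\le2^{\min\{d,2r\}}\binom{d+2r}d.$$
Part (a) follows, since $|\mathcal B|=\mathcal N(\lfloor Ns/2\rfloor)$ and $(1+r/d)^d\le\binom{d+r}d\le e^d(1+r/d)^d$.

For (c), take $r=\lfloor Ns/32\rfloor$. Then
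$$\binom{d+16r}d\Big/\binom{d+2r}d=\prod_{i\le d}\frac{16r+i}{2r+i}\ge4^{\min\{d,2r\}}.$$
The probability in question is thus at most $\mathcal N(r)/\mathcal N(16r)\le2^{-\min\{d,2r\}}$.

For (b), condition on $|U|_1=2r>0$ and on the number $n_0$ of nonzero coordinates. The number $a$ of negative coordinates has law proportional to
$$\binom{n_0}a\binom{r-1}{a-1}\binom{r-1}{n_0-a-1}.$$
The product of the last two factors is log-concave and symmetric about $n_0/2$, so it is nonincreasing in $|a-n_0/2|$. The tails of $|a-n_0/2|$ are therefore bounded by binomial tails, and $\mathbb P(a>3N/4)\le2e^{-N/8}$.

Next condition only on the positions and values of the negative coordinates. The remaining $N'=N-a$ coordinates are uniform among the nonnegative integer vectors with sum $r$. The $i$th factorial moment of each is
$$\frac{i!\,r(r-1)\cdots(r-i+1)}{N'(N'+1)\cdots(N'+i-1)},$$
which is at most $i!(2s)^i$ when $N'\ge N/4$. Hence $\mathbb E(U_1^+)^q\le C_q(s+s^q)+2e^{-N/8}(Ns)^q$. Symmetry gives (b). $\square$

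### Proof of Lemma 7

$M_\delta$ is the law of independent Poisson variables with means $\lambda_j+\delta_j$, conditioned to have sum $n$. By (5) and Stirling's formula, the conditioning event has probability of order $n^{-1/2}$. This gives the first claim.

The sum over the complementary half is Poisson with mean of order $n$, so it takes any given value with probability at most $Cn^{-1/2}$. This gives the second claim. $\square$

### Proof of Lemma 8

By Sinkhorn (1964), $a_{ji}=x_jy_iS_{ji}$ with $x_j,y_i>0$ and $S$ doubly stochastic. By Egorychev (1981) and Falikman (1981), ${\rm per}(S)\ge N!/N^N$. For any positive doubly stochastic $\Theta$ we have $\sum\Theta_{ji}\log(S_{ji}/\Theta_{ji})\le0$. Therefore
$$\log\frac{{\rm per}(a)}{N!}\ge\sum_j\log x_j+\sum_i\log y_i-N\log N\ge\sum_{j,i}\Theta_{ji}\log\frac{a_{ji}}{N\Theta_{ji}}.$$
Since $\sum_ic_i=0$ and $|c_i|\le1/4$, we may take $\Theta_{ji}=(a_{ji}-c_i)/N$. By $\log x\ge1-1/x$, the last sum is at least
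$$\frac1N\sum_{j,i}\Big(c_i-\frac{c_i^2}{a_{ji}}\Big)\ge-2\sum_ic_i^2.\qquad\square$$

### Proof of Lemma 9

Define the following mass functions on $\mathbb Z$:
$$\varphi_j={\rm Po}(\lambda_j;\cdot),\qquad q_j=\frac1N\sum_i\varphi_j(\cdot-u_i),\qquad\tilde q_j=\frac12\sum_\pm{\rm Po}(\lambda_j\pm\sqrt w;\cdot).$$
Let $I_j=\{z:|z-\lambda_j|\le\sqrt\lambda\log n\}$. Each Poisson or shifted Poisson law above puts mass at most $e^{-c\log^2n}$ outside $I_j$. We call quantities of this size negligible. The notation $\tilde O$ hides powers of $\log n$.

*One coordinate.* For $z\in I_j$, put $x=(z-\lambda_j)/\lambda_j$ and $\chi_j=(x^2-1/\lambda_j)/2$. Let $\alpha=\log(z/\lambda_j)+1/(2z)=x+\tilde O(1/\lambda)$. Expanding the ratio of factorials gives
$$\frac{\varphi_j(z-u_i)}{\varphi_j(z)}=\exp\Big(u_i\alpha-\frac{u_i^2}{2z}+O\big(|u_i|^3\lambda^{-2}\big)\Big)=1+u_i\alpha+u_i^2\chi_j+\tilde O\big(|u_i|^3\lambda^{-3/2}\big).$$
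Here we used that $u_i$ is an integer. Similarly,
$$\frac{{\rm Po}(\lambda_j\pm\sqrt w;z)}{\varphi_j(z)}=\Big(1\pm\frac{\sqrt w}{\lambda_j}\Big)^ze^{\mp\sqrt w}=1\pm\sqrt w\,x+w\chi_j+\tilde O\big((w+w^{3/2})\lambda^{-3/2}\big).$$
All these ratios are $1+o(1)$ uniformly. Since $\sum_iu_i=0$ and $|u|_\infty\le\lambda^{9/20}$, averaging yields
$$q_j/\varphi_j=1+v_u\chi_j+o(v_u/\lambda),\qquad\tilde q_j/\varphi_j=1+w\chi_j+o(v_u/\lambda).\tag{8}$$

On $I_j$ define
$$y_j=q_j/\tilde q_j-1,\qquad e_{ji}=\varphi_j(\cdot-u_i)/q_j-1,$$
and let both vanish elsewhere. They are uniformly $o(1)$.

Under $\tilde q_j$, the mean of $y_j$ is $q_j(I_j)-\tilde q_j(I_j)$, which is negligible. By (8), $\mathbb Ey_j^2\le\Delta/N$ with $\Delta$ as in the lemma. For $w=0$ this uses $\mathbb E\chi_j^2=O(\lambda^{-2})$. The mean of $(1+y_j)e_{ji}$ is also negligible. Hence $|\mathbb Ee_{ji}|\le o(1)\sqrt{\Delta/N}$, up to a negligible term.

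*All coordinates.* Evaluate these functions at $Z_j$, and put $c_i=N^{-1}\sum_je_{ji}$. Under $\prod_j\tilde q_j$, independence gives
$$\mathbb E\Big(\sum_jy_j\Big)^2+\mathbb E\sum_jy_j^2+\mathbb E\sum_ic_i^2\le C(1+\Delta).\tag{9}$$
The same bound holds when $j$ is restricted to a half. The conditioning of the signs has probability at least $1/2$, so Lemma 7 transfers the bound for each half to $Q_w$. Thus (9) also holds under $Q_w$.

With $Q_w$-probability tending to one, $Z_j\in I_j$ for every $j$. The matrix $a_{ji}=1+e_{ji}$ then satisfies the hypotheses of Lemma 8. By Lemma 7,
$$M^u(Z)\ge c\sqrt n\,\frac{{\rm per}(a)}{N!}\prod_jq_j(Z_j),\qquad Q_w(Z)\le C\sqrt n\prod_j\tilde q_j(Z_j).$$
Consequently
$$\log\frac{Q_w(Z)}{M^u(Z)}\le C+\Big|\sum_jy_j\Big|+\sum_jy_j^2+2\sum_ic_i^2.$$
By (9), the left side is at most $C_\epsilon(1+\Delta)$ outside an event of $Q_w$-probability $\epsilon$. $\square$

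### Proof of Lemma 10

*Case $s\le\lambda^{2/5}$.* Divide the range of $|u|_2^2$ on $\mathcal G_0$ into a bounded number of intervals of length $\gamma Nv/2$. Let $\mathcal G\subset\mathcal G_0$ correspond to the most probable interval, and let $V$ be a point of that interval. Then $\mathcal G$ is permutation-invariant and $\pi(\mathcal G)\ge c$.

Draw $u$ uniformly from $\mathcal G$, and put $\delta=\sqrt{v_u}\,\varepsilon$, with $\varepsilon$ as in the definition of $Q_w$. Property (a) holds because $|\delta|_2=|u|_2$ and $v=o(\lambda)$. Averaging Lemma 9 over $\mathcal G$, with $w=v_u$, gives
$$Q(G)\le\epsilon+e^{o(\ell)}(M_0*\pi)(G)\tag{10}$$
for every fixed $\epsilon>0$. This implies (b).

*Case $s>\lambda^{2/5}$.* Put $t=s/\sqrt\lambda$. Then $t\to0$ and $\ell\sim Nt^4\ge N\lambda^{-2/5}$. Obtain $\delta(u)$ by truncating the coordinates of $u$ at $\pm\sqrt{t\lambda}$ and then subtracting their mean. Centering is an orthogonal projection that fixes $u$, so Lemma 6 gives
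$$\mathbb E|\delta(U)-U|_2^2\le N\,\mathbb EU_1^8/(t\lambda)^3\le CNvt^3.$$

Restrict $\mathcal G_0$ to those $u$ with $|\delta(u)-u|_2^2\le4CNvt^3$, and then select $\mathcal G$ and $V$ as before. Let $\delta=\delta(u)$, with $u$ uniform on $\mathcal G$. This vector is exchangeable and has sum zero. Moreover $|\delta|_\infty\le2\sqrt{t\lambda}$ and $|\delta|_2^2=|u|_2^2+o(Nv)$. So (a) holds.

If $|\mu-\lambda_j|\le\sqrt\lambda$ and $|z-\mu|\le2\lambda^{21/40}$, Stirling's formula gives
$$\log{\rm Po}(\mu;z)=-\tfrac12\log(2\pi\lambda_j)-\frac{(z-\mu)^2}{2\lambda_j}+O(\lambda^{-17/40}).$$
Fix $u\in\mathcal G$, so that $|u|_\infty\le\lambda^{21/40}$. Let $Z\sim M_\delta$, $\xi_j=Z_j-\lambda_j-\delta_j$ and $e=\delta-u$. With probability tending to one,
$$\log\frac{M_\delta(Z)}{M_0(Z-u)}=\sum_j\frac{e_j^2}{2\lambda_j}+\sum_j\frac{e_j\xi_j}{\lambda_j}+O(N\lambda^{-17/40}).$$
The first sum is $O(Nt^5)=o(\ell)$. The second has mean zero and variance $O(Nt^5)$. The remainder is $o(\ell)$, because $17/40>2/5$.

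Thus $M_\delta(G)\le o(1)+e^{o(\ell)}M_0(G-u)$, uniformly on $\mathcal G$. Averaging over $u$ gives (10) again. $\square$

### Proof of Lemma 11

Since $v=o(\lambda)$, we have $\ell=o(\min\{N,Ns\})$ and $\lambda\ell=o(Nv)$. Write $\mu_j=\lambda_j+\delta_j$ and $\xi_j=Z_j-\mu_j$.

For independent Poisson counts, $T(Z)$ has mean $n+\sum_j\delta_j+|\delta|_2^2$. The contribution of each half has standard deviation $O(\sqrt N\lambda)=O(Nv/\sqrt\ell)=o(Nv)$, and also $\sqrt n=o(Nv)$. Chebyshev's inequality, the Poisson tail bound and Lemma 7 give $Q(E)\to1$.

To bound $(Q*\pi)(E)$, condition on $U=u$. By Lemma 6(c), we may assume that $|u|_1\ge Ns/16$. Let $H=\{j:|u_j|>\lambda\}$.

Suppose first that $\sum_H|u_j|\ge\ell$. The event $Z+u\in E$ forces $|\xi_j|\ge|u_j|/2$ for all $j\in H$. For Poisson counts, each of these events has probability at most $e^{-c|u_j|}$. One of the halves carries at least $\ell/2$ of the sum, so Lemma 7 gives the bound $Ce^{-c\ell}$.

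Suppose now that $\sum_H|u_j|<\ell$, so that $|H|\le\ell/\lambda$. Let $u'$ equal $u$ outside $H$ and zero on $H$. Then $|u'|_1\ge Ns/32$. Since $u'$ has integer coordinates,
$$|u'|_2^2\ge\max\{|u'|_1,\ |u'|_1^2/N\}\ge16\gamma Nv.$$

Given the unordered values of $\delta$, their arrangement is uniform. The mean of $\langle\delta,u'\rangle$ is then at most $\sqrt\lambda\,\ell=o(Nv)$ in absolute value. Reveal the $\delta_j$ in order of decreasing $|u'_j|$. Exchanging $\delta_j$ with a later coordinate changes the inner product by at most $4\sqrt\lambda|u'_j|$. Azuma's inequality therefore gives
$$\mathbb P\big(\langle\delta,u'\rangle<-|u'|_2^2/4\big)\le e^{-cNv/\lambda}\le e^{-c\ell}.$$
Fix $\delta$ outside this event, and put $d_j=\delta_j+u_j$. Then
$$\sum_{j\notin H}d_j^2\ge V+(7\gamma-o(1))Nv,\qquad\sum_{j\notin H}\mu_j\ge n-o(Nv).\tag{11}$$

Let $\theta=\theta_0v/\lambda^2$ for a constant $\theta_0>0$, so that $\theta\lambda\to0$. For $j\notin H$ we have $|d_j|\le2\lambda$. For Poisson counts, the Cauchy–Schwarz inequality gives
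$$\mathbb Ee^{-2\theta(\xi_j+d_j)^2}\le e^{-2\theta d_j^2}\big(\mathbb Ee^{-4\theta\xi_j^2}\,\mathbb Ee^{-8\theta d_j\xi_j}\big)^{1/2}\le\exp\big(-2\theta(\mu_j+d_j^2)+C\theta^2(\lambda^2+\lambda d_j^2)\big).$$
The last step uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and the Poisson moment generating function.

Drop the indices in $H$ from $T$. Separate the two halves by Cauchy–Schwarz, and apply Lemma 7 to each. Using (11) and $V=O(Nv)$, we obtain
$$\mathbb E_{M_\delta}e^{-\theta T(Z+u)}\le C\exp\big(-\theta(n+V+6\gamma Nv)+C\theta^2\lambda^2N\big).$$
By Markov's inequality,
$$M_\delta(Z+u\in E)\le C\exp\big((-4\gamma\theta_0+C\theta_0^2)\ell\big).$$
A sufficiently small $\theta_0$ completes the proof. $\square$
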